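# Smoothing Augmented Match Weighted Estimators: A Cube-Root Barrier for the Leave-One-Out Jackknife

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented match weighted (AMW) estimator of Xu, Zhang and Yang (2023) matches on a fitted propensity score. It lets the number of matches $K$ grow, partly to become smooth enough for resampling. We ask how much smoothness $K$ matches can supply. Our criterion is the jackknife that deletes $m\le n/2$ of the $n$ observations and refits the whole procedure with the same nonrandom $K$.

We use logistic and linear working models. We assume at least two bounded continuous covariates, strict overlap, a nonzero limiting propensity slope and Gaussian errors. For AMW, the jackknife variance can be of order $1/n$ only if $K$ is at least of order $\min(n/m,\ n^{1/2}m^{-1/4})$. No reweighting of the $K$ matches by their ranks and finite-precision scores lowers this requirement below $\min(n/m,\ n^{1/3})$. Neither bound needs a correct working model. When both models are correct and the covariates have a positive Lipschitz density on a ball, both bounds are sharp up to logarithmic factors. The second is then attained by averaging AMW over the number of matches.

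## 1. Introduction

Propensity score matching is a standard way to estimate the average treatment effect (ATE) in observational studies. A matched estimate comes from several fitting steps, so it is attractive to obtain its standard error by repeating all of them on resampled data. Whether this works depends on how smoothly the estimate responds to changes in the sample.

Abadie and Imbens (2008) showed that the bootstrap can fail when the number of matches is fixed. For bias-corrected matching on covariates, a diverging number of matches gives efficiency (Lin, Ding and Han 2023) and restores the bootstrap (Lin and Han 2024). For matching on an estimated score, Abadie and Imbens (2016) obtained normal approximations with fixed $K$. He and Han (2023) did so with diverging $K=O(n^v)$, $v<1/2$. Both papers discretize the fitted coefficients at scale $n^{-1/2}$, which hides the much smaller changes caused by deleting a few observations. Xu, Zhang and Yang (2023) combined propensity score matching weights with outcome regression to form the AMW estimator. They argued that a growing $K$ makes it smooth, and on that basis recommended the bootstrap.

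The jackknife gives a graded test of smoothness. Its leave-one-out version is biased upward (Efron and Stein 1981), and rougher statistics require more observations to be deleted at a time (Shao and Wu 1989). An analogous upward bias of variance estimators under small bandwidths was found by Cattaneo, Crump and Jansson (2014) for average derivatives. We know of no published result on how many matches the jackknife needs when the score is refitted.

In this paper we answer that question up to logarithmic factors, under the assumptions of Section 2. We also determine how far the answer can be improved by changing the weights given to the matches.

| Observations deleted | Matches needed by AMW | Matches needed by the best local rule |
|---|---|---|
| $m=1$ | $n^{1/2}$ | $n^{1/3}$ |
| $1\le m\le n^{2/3}$ | $n^{1/2}m^{-1/4}$ | $n^{1/3}$ |
| $n^{2/3}\le m\le n/2$ | $n/m$ | $n/m$ |

The lower bounds need only Assumption 1 and lose no logarithmic factor. The upper bounds also need Assumption 2, which includes correctness of both working models. The last column covers rank, kernel and local linear weights on the $K$ nearest units, in the sense of Section 3.1. Thus the leave-one-out requirement of AMW can be reduced from $n^{1/2}$ to $n^{1/3}$ matches, and no further within this class.

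The order $n/m$ is what the remainder conditions of Shao and Wu (1989) suggest. The other two orders come from refitting the score. A deletion slightly rotates the level sets of the fitted score, so units that had equal scores are moved apart. Weights that sum to one and use only $K$ units must vary with the score, and therefore react to this displacement. We quantify this by a discrete Poincaré inequality.

The estimator that attains the bound is a weighted nearest neighbor rule (Stone 1977). Such rules were studied for regression-adjusted imputation by Lin and Han (2022), and the benefit of smooth weights for the jackknife is classical for $L$-statistics (Parr and Schucany 1982). Our contribution is the thresholds and the proof that this rule is optimal.

Section 2 reviews the setting, and Section 3 defines local rules and the averaged estimator. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the supplementary material that follows the references.

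## 2. A review of methodologies

### 2.1 Basic setup

We observe i.i.d. copies $(X_i,A_i,Y_i)$, $i=1,\dots,n$, of covariates $X\in\mathbb R^d$, a binary treatment $A$ and an outcome $Y=Y(A)$. Write
$$Z=(1,X^\top)^\top,\qquad e(X)=\mathbb P(A=1\mid X),\qquad \mu_a(X)=\mathbb E\{Y(a)\mid X\}.$$
The ATE is $\tau=\mathbb E\{\mu_1(X)-\mu_0(X)\}$.

The working propensity score is $e(x,\alpha)=\operatorname{logit}^{-1}(\alpha_0+\alpha_1^\top x)$. Its maximum likelihood estimate is $\hat\alpha$, and $\alpha^*$ maximizes the expected log likelihood. The working outcome regressions $\hat\mu_a$ are least squares fits of $Y$ on $Z$ in each arm.

**Assumption 1.**

1. The dimension $d\ge2$ is fixed. The vector $X$ is bounded and has a bounded density, which is bounded away from zero on the unit ball.
2. $\{Y(0),Y(1)\}\perp A\mid X$, the score $e(X)$ is bounded away from zero and one, and $\alpha_1^*\ne0$.
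3. Given $(X,A)$, the error $\varepsilon=Y-\mu_A(X)$ is $N(0,\sigma_A^2)$, where $\sigma_0,\sigma_1>0$.

Any other ball reduces to the unit ball by a change of coordinates. Assumption 1 allows both working models to be wrong. The next assumption is used only for upper bounds.

**Assumption 2.** The support of $X$ is the unit ball, and its density is Lipschitz there. Both working models are correct.

The semiparametric efficiency bound is
$$\Sigma=\mathbb V\{\mu_1(X)-\mu_0(X)\}+\mathbb E\left\{\frac{\sigma_1^2}{e(X)}+\frac{\sigma_0^2}{1-e(X)}\right\}.$$

### 2.2 The AMW estimator

Each unit is matched, with replacement, to the $K$ units of the opposite arm whose fitted scores are closest to its own. We resolve ties by adding $i\delta$ to the score of potential match $i$ and letting $\delta\downarrow0$. Let $M_i$ count the uses of unit $i$ as a match, and put $W_i=1+M_i/K$. The AMW estimator $\hat\tau_{\rm AMW}(K)$ is
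$$\hat\tau=\frac1n\sum_{i=1}^n\left[\hat\mu_1(X_i)-\hat\mu_0(X_i)+(2A_i-1)W_i\{Y_i-\hat\mu_{A_i}(X_i)\}\right].\tag{1}$$

We set the estimate to zero if $\hat\alpha$ does not exist, if an arm has fewer than $K$ units, or if a matrix $G_a=\sum_{A_i=a}Z_iZ_i^\top$ has an eigenvalue below one. This makes it defined on every subsample.

### 2.3 The delete-$m$ jackknife

For $S\subset\{1,\dots,n\}$, let $\hat\tau^S$ be the estimate computed without the units in $S$. Both models are refitted and the matching is redone with the same $K$. The jackknife variance estimator is
$$\hat v_m=\frac{n-m}{m}\operatorname{Var}_S(\hat\tau^S),$$
where the variance is over a uniformly chosen subset of size $m$. The case $m=1$ is the leave-one-out jackknife. Throughout, $K$ and $m$ are nonrandom sequences with $1\le m\le n/2$.

## 3. Proposed methodology

### 3.1 Local matching rules

Fix an integer $D\ge1$. For a unit with score $s$, order the opposite arm by distance from $s$. A **$K$-local rule** assigns weights $\omega_i(s)$ to that arm such that
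$$\sum_i\omega_i(s)=1,\qquad |\omega_i(s)|\le n^D,\qquad \omega_i(s)=0\ \text{ unless $i$ is among the first $K$}.$$
The weight vector may be any function of this ordering, of $s$, and of the scores in the opposite arm, with numerical scores rounded down to multiples of $n^{-D}$. The resulting estimator is (1) with
$$W_i=1+\sum_{l:A_l\ne A_i}\omega_i\{e(X_l,\hat\alpha)\}.$$

The rounding lets us dispense with continuity conditions on the rule. The ordering itself is exact, so AMW is $K$-local, with equal weights $1/K$. Negative weights are allowed.

### 3.2 Averaging over the number of matches

We propose the averaged AMW estimator
$$\hat\tau_{\rm avg}(K)=\frac1{\lceil K/2\rceil}\sum_{K/2<k\le K}\hat\tau_{\rm AMW}(k).\tag{2}$$
Since (1) is affine in the weights, this estimator comes from a $K$-local rule that uses only the ordering. Its weights are at most $2/K$. The weights of the $j$th and $(j+1)$th nearest units differ by at most $4/K^2$, including at $j=K$. For AMW the difference at $j=K$ is $1/K$.

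## 4. Main theory

For $\nu\in\{1,2\}$, define
$$\mathcal E_\nu=\frac{n}{mK}\min\left(1,\frac{\sqrt m}{K}\right)^{\nu}.$$
This quantity decreases in $K$ and equals one at $K=K_\nu$, where
$$K_1=\min\left(\frac nm,\ \frac{n^{1/2}}{m^{1/4}}\right),\qquad K_2=\min\left(\frac nm,\ n^{1/3}\right).$$
Fix $\kappa\in[2/3,1)$. Constants $c,C>0$ may depend on the distribution, $\kappa$ and $D$, and may change from line to line.

### 4.1 Lower bounds

**Theorem 1.** *Under Assumption 1, consider either*

1. *the AMW estimator, with $K\le n^\kappa$ and $\nu=1$; or*
2. *any sequence of $K$-local rules, with $K^2\le n^\kappa$ and $\nu=2$.*

*There is a constant $C$ such that, for every $\delta>0$,*
$$\limsup_{n\to\infty}\mathbb P(n\hat v_m\le\delta\,\mathcal E_\nu)\le C\sqrt\delta.$$
*In particular, $n\hat v_m\to\infty$ in probability whenever $K=o(K_\nu)$.*

The upper restrictions on $K$ hold automatically when $K=o(K_\nu)$. For $m=1$, the theorem bounds the jackknife standard error below in probability, by the order $K^{-1}$ for AMW and $K^{-3/2}$ for every local rule. Neither bound improves with the sample size.

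### 4.2 Upper bounds

**Theorem 2.** *Let Assumptions 1–2 hold and $K\le n^\kappa$. Take $\nu=1$ for the AMW estimator and $\nu=2$ for the averaged estimator (2). There is a constant $C$ such that*
$$(n\hat v_m)^{1/2}=\Sigma^{1/2}+o_{\mathbb P}(1)+O_{\mathbb P}\{(\log n)^C\mathcal E_\nu^{1/2}\}.$$
*If $K\ge(\log n)^C$, both estimators satisfy $\sqrt n(\hat\tau-\tau)\to N(0,\Sigma)$ in distribution. Consequently, if $K\ge K_\nu(\log n)^{3C}$, then $n\hat v_m\to\Sigma$ in probability and jackknife Wald intervals have asymptotically exact coverage.*

For an example under Assumptions 1–2, take $m=1$ and $K=\lfloor n^{2/5}\rfloor$. The two estimators have the same efficient normal limit. The jackknife is consistent for the averaged estimator, but it exceeds the asymptotic variance of AMW by a factor of order at least $n^{1/5}$. With $K=\lfloor n^{1/4}\rfloor$, both estimators remain efficient, and $n\hat v_1$ diverges for every local rule.

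## 5. Discussion

A diverging number of matches does not by itself make AMW smooth enough for the leave-one-out jackknife. Under Assumptions 1–2, a power of $\log n$ suffices for efficiency, whereas that jackknife needs about $n^{1/2}$ matches. This is the order beyond which Xu, Zhang and Yang (2023) warn about bias. Averaging reduces the requirement to about $n^{1/3}$, which is optimal among local rules. Once $m\ge n^{2/3}$, equal weights are already optimal up to logarithms.

These results do not contradict their bootstrap recommendation, and they made no claim about the jackknife. We have not removed the logarithmic gap between Theorems 1 and 2, or proved the upper bounds under misspecification or weak overlap. We also do not cover an outcome-dependent choice of $K$, or rules such as matching without replacement, in which a unit's matches depend on other units of its own arm.

---

# Supplementary material

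## S1. Preliminaries

Put $\lambda=\lceil\log^2n\rceil$ and
$$\mathcal A=\{\alpha:\|\alpha-\alpha^*\|\le\lambda/\sqrt n\},\qquad \rho(t)=K^{-1}\min(1,t/K)^\nu .$$
Thus $\mathcal E_\nu=n\rho(\sqrt m)/m$. We write $a\lesssim b$, or $a=\tilde O(b)$, when $|a|\le(\log n)^Cb$.

Let $u=u(\alpha)=\alpha_1/\|\alpha_1\|$, and call $u^\top x$ the *index* of $x$. On the relevant bounded range, the map from index to score is smooth and bi-Lipschitz, uniformly on $\mathcal A$. Let $P_a$ be the covariate law in arm $a$, let $n_a$ be the size of that arm, and let $\mathcal D=(X_i,A_i)_{i\le n}$. We write $W(\alpha)$ and $\omega(x;\alpha)$ for weights computed with coefficient $\alpha$. A superscript $S$ indicates deletion of $S$.

An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every power of $1/n$. Suppose this is true uniformly over fixed subsets $S$, or fixed pairs of subsets. Fubini's theorem and Markov's inequality then show that, with probability tending to one, the event fails for at most a fraction $n^{-C}$ of them, for any fixed $C$. We call these subsets or pairs *exceptional*.

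For fixed $S$ with $|S|=m$, the following two facts hold w.o.p.

**(F1)** We have $\hat\alpha,\hat\alpha^S\in\mathcal A$, and $G_a,G_a^S$ have eigenvalues at least $cn$. The proportion treated, in the full and retained samples, is $\mathbb P(A=1)+\tilde O(n^{-1/2})$. Put $\psi_i=Z_i\{A_i-e(X_i,\hat\alpha)\}$ and $\Psi_S=\sum_{i\in S}\psi_i$. Then
$$\hat\alpha^S-\hat\alpha=-\frac{H^{-1}+o(1)}{n-m}\,\Psi_S,\qquad \|\hat\alpha^S-\hat\alpha\|\le\frac{C\lambda\sqrt m}{n},\tag{3}$$
where $H=\mathbb E[e(X,\alpha^*)\{1-e(X,\alpha^*)\}ZZ^\top]$.

The first assertions follow from Hoeffding's inequality and local strong concavity of the likelihood. For (3), the retained likelihood has gradient $-\Psi_S$ at $\hat\alpha$ and gradient zero at $\hat\alpha^S$; integrate its Hessian between them. Hoeffding's inequality at $\alpha^*$ gives $\|\Psi_S\|\le C(\lambda\sqrt m+m\lambda/\sqrt n)$.

**(F2)** Consider either arm of the full or retained sample, or the deleted sample. If it has size $N$ and covariate law $Q$, then every intersection $E$ of two half-spaces contains
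$$NQ(E)+O\{\sqrt{\lambda NQ(E)}+\lambda\}$$
of its units. This is the Vapnik–Chervonenkis relative deviation inequality; see Boucheron, Bousquet and Lugosi (2005, Section 5.1).

Substituting the least squares formula in (1) gives
$$n\hat\tau=\sum_i(2A_i-1)\gamma_iY_i,\qquad \gamma_i=W_i+Z_i^\top b_{A_i},\tag{4}$$
where $b_a=G_a^{-1}B_a$ and $B_a=\sum_iZ_i-\sum_{A_i=a}W_iZ_i$. In particular, $\sum_{A_i=a}\gamma_iZ_i=\sum_iZ_i$. Given $\mathcal D$, every subsample estimate is linear in $Y$ with coefficients bounded by $n^C$. We set $\gamma_i^S=0$ for $i\in S$.

We study the weights on treated units; the other arm is symmetric. The first lemma lets us prove bounds uniformly in $\alpha$ and then substitute fitted coefficients.

**Lemma 1.** *Condition on the treatments and the treated covariates. There is a set $\mathcal N\subset\mathcal A$ of size at most $n^C$ and a map $\alpha\mapsto\alpha^\circ\in\mathcal N$ with the following properties. For any $K$-local rule, in the full sample or a fixed subsample,*
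$$\|\alpha-\alpha^\circ\|\le Cn^{-D-4},\qquad P_0\{\omega(X;\alpha)\ne\omega(X;\alpha^\circ)\}\le Cn^{-2}.$$
*W.o.p., simultaneously for all $\alpha$, at most $\lambda$ controls have $\omega(X_l;\alpha)\ne\omega(X_l;\alpha^\circ)$.*

*Proof.* The order of the treated scores and their rounded values are determined by the signs of polynomially many affine functions of $\alpha$. In fixed dimension there are polynomially many sign patterns. Partition $\mathcal A$ by these patterns and by cubes of side $n^{-D-4}$, and choose one representative from each nonempty part.

Within a part, the input to the rule at $x$ can change only if $e(x,\alpha^\circ)$ is within $Cn^{-D-4}$ of a rounding point or of the midpoint of two treated scores. This set depends only on $\alpha^\circ$ and has $P_0$-probability at most $Cn^{-2}$. It contains more than $\lambda$ controls with probability at most $(C/n)^\lambda$. Take a union bound over $\mathcal N$. ∎

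## S2. Proof for Theorem 1

### S2.1 Rotating the score changes the weights

**Lemma 2.** *Work in either case of Theorem 1. Fix $c_0,C_0>0$ and subsets $S,S'$ of size $m$. W.o.p., for all $\alpha,\alpha'\in\mathcal A$ with $\theta=\|u(\alpha)-u(\alpha')\|\ge c_0/n$, and all $b,b'$ of norm at most $n^{C_0}$,*
$$\sum_{i\notin S',\,A_i=1}\left[W_i^{S'}(\alpha')+Z_i^\top b'-1_{\{i\notin S\}}\{W_i^S(\alpha)+Z_i^\top b\}\right]^2\ge c\,n\rho(n\theta).\tag{5}$$

*Proof.* Write $u,u'$ for the two directions. Let $\omega(v)$ be the weight vector, on treated units outside $S'$, of a point with $\alpha'$-index $v$. Divide $[-1/4,1/4]$ into $J=\lambda^2$ equal blocks.

**Step 1: locating the matches.** By (F2), the matches of any $v\in[-1/2,1/2]$ lie within $C(K+\lambda)/n=o(1/J)$ of it. Call $v$ *good* if they lie within $C_1K/n$ of it. We claim that, for a large constant $C_1$, w.o.p. at least $19/20$ of every block is good, for all $\alpha'\in\mathcal A$.

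Fix $\alpha'$. Divide a block into $N\ge n^c$ bins with lengths between $C_2K/n$ and $2C_2K/n$. The middle half of each bin contains at least $cC_2K$ retained treated units in expectation. Call a bin deficient if its middle half contains fewer than $K$.

For large $C_2$, Chernoff's inequality shows that $\lceil N/20\rceil$ specified bins are all deficient with probability at most $\exp(-cC_2KN)$. There are at most $2^N$ choices, so w.o.p. fewer than $N/20$ bins are deficient. Take a union bound over blocks and over a deterministic $n^{-2}$-net of $\mathcal A$. A bin that is not deficient at a net point still contains $K$ treated units at every nearby $\alpha'$. All its points are therefore good, which proves the claim.

**Step 2: a Poincaré inequality.** Let $h$ be of the same order as $\theta$, and put
$$\ell=\left\lceil\frac{3C_1K}{nh}\right\rceil,\qquad g(v)=\min\{K\|\omega(v+h)-\omega(v)\|^2,\ 1\}.$$
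Then $\ell\le CK$, $\ell h=o(1/J)$ and $\ell^{-\nu}/K\ge c\rho(n\theta)$.

Suppose $v$ and $v+\ell h$ are both good. Their weight vectors have disjoint supports. Each has norm at least $K^{-1/2}$, since it sums to one and has at most $K$ nonzero entries. The triangle inequality gives $\sum_{j=0}^{\ell-1}g(v+jh)^{1/2}\ge1$. By Cauchy–Schwarz, $\sum_{j=0}^{\ell-1}g(v+jh)\ge1/\ell$.

For equal weights, $K^2\|\omega(v)-\omega(v')\|^2$ is the size of the symmetric difference of two match sets. It satisfies the triangle inequality itself, so the last lower bound improves to $1$. In both cases the bound is $\ell^{1-\nu}$.

Integrate over the middle half of a block $I$. The points where $v$ or $v+\ell h$ is not good have measure at most $|I|/10$. With $I^\circ$ denoting the middle two thirds of $I$, we obtain
$$\int_{I^\circ}g(v)\,dv\ge c\,\ell^{-\nu}/J.\tag{6}$$

**Step 3: randomness that the first score does not see.** Condition on the treatments and treated covariates, with the conclusions of Step 1 in force and at least $cn$ controls outside $S'$. Fix $\alpha,\alpha'\in\mathcal N$ with $\theta\ge c_0/(2n)$, and fix $b,b'$. Let $u_\perp$ be the unit vector in the span of $u,u'$ with $u^\top u_\perp=0$ and $u'^\top u_\perp>0$. Take $h=u'^\top u_\perp/2$, which is of order $\theta$.

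The cylinder
$$Q=\{x:|u'^\top x|\le1/4,\ \|x-(u'^\top x)u'\|\le1/8\}$$
and its translate $Q+u_\perp/2$ lie in the unit ball, where the control density is bounded below. We can therefore generate each control covariate from a mixture. With a fixed positive probability it is
$$X_l=X_l^\circ+\zeta_lu_\perp/2,$$
where $X_l^\circ$ is uniform on $Q$ and $\zeta_l$ is an independent fair $\{0,1\}$ variable. Otherwise it is drawn from the remaining part of $P_0$.

Changing $\zeta_l$ does not change the $\alpha$-score, so it does not change $W^S(\alpha)$. It moves the $\alpha'$-index between $v_l$ and $v_l+h$, where $v_l=u'^\top X_l^\circ$ is uniform on $[-1/4,1/4]$.

For a block $I$, let $L_I$ consist of the controls outside $S'$ that come from the first mixture component and have $v_l\in I^\circ$. We have $n\ell^{-\nu}/J\ge n^c$ because $K^\nu\le n^\kappa$. Hence (6) and Chernoff's inequality give, w.o.p. for every block,
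$$\sum_{l\in L_I}\|\omega(v_l+h)-\omega(v_l)\|^2\ge\frac1K\sum_{l\in L_I}g(v_l)\ge\frac{c\,n\rho(n\theta)}{J}.$$

Now condition on everything except the $\zeta_l$ with $l\in\bigcup_IL_I$. Group the coordinates in (5) by the block containing their $\alpha'$-index. By Step 1, the variables from $L_I$ affect only the coordinates of block $I$. The $J$ subvectors are thus independent. Each has the form $z_0+\sum_l\pm z_l$, with independent fair signs and $z_l=\{\omega(v_l+h)-\omega(v_l)\}/2$.

The squared norm of such a vector has mean $\|z_0\|^2+\sum_l\|z_l\|^2$. Its second moment is at most three times the square of this mean. By the Paley–Zygmund inequality, it exceeds half its mean with probability at least $1/12$. Therefore, w.o.p., at least $J/24$ blocks each contribute at least $cn\rho(n\theta)/J$ to (5).

**Step 4: uniformity.** Take a union bound over $\alpha,\alpha'\in\mathcal N$ and over $n^{-2}$-nets for $b,b'$. By Lemma 1, passing to arbitrary $\alpha,\alpha'$ changes at most $2\lambda$ of the vectors $\omega(X_l;\cdot)$.

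Each old or new vector is supported on $K$ consecutive retained treated units. If this support meets a block, (F2) shows that its $\alpha'$-indices span at most $C(K+\lambda)/n+C\lambda/\sqrt n=o(1/J)$. So only $O(\lambda)=o(J)$ blocks are affected, and we discard them. Passing to arbitrary $b,b'$ changes the norm of the vector by $O(n^{-3/2})$. This is negligible because $n\rho(n\theta)\ge c/n$. The remaining blocks prove (5). ∎

### S2.2 Deletions rotate the score

By (3), for nonexceptional $S,S'$,
$$u(\hat\alpha^S)-u(\hat\alpha^{S'})=-\frac{L(\Psi_S-\Psi_{S'})+o(\|\Psi_S\|+\|\Psi_{S'}\|)}{n-m},$$
where $L$ is the derivative of $u$ at $\alpha^*$ multiplied by $H^{-1}$. Its rank is $d-1\ge1$.

The $\psi_i$ are bounded and sum to zero, and their empirical covariance has a positive definite limit. Given the data, draw $S,S'$ independently and uniformly. With probability tending to one, the conditional second moment of $\|L(\Psi_S-\Psi_{S'})\|$ is at least $cm$. Hoeffding's inequality for sampling without replacement bounds the fourth moment of $\|\Psi_S\|$ by $Cm^2$. The Paley–Zygmund and Markov inequalities now show that a fraction at least $c$ of the pairs satisfies
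$$\|u(\hat\alpha^S)-u(\hat\alpha^{S'})\|\ge c\sqrt m/n.$$
Remove the pairs that are exceptional for Lemma 2. With probability tending to one, we obtain
$$\operatorname{avg}_{S,S'}\|\gamma^S-\gamma^{S'}\|^2\ge c\,n\rho(\sqrt m)=c\,m\,\mathcal E_\nu.\tag{7}$$

### S2.3 The jackknife variance

We have
$$n\hat v_m=\frac{n(n-m)}{2m}\operatorname{avg}_{S,S'}(\hat\tau^S-\hat\tau^{S'})^2.$$
Given $\mathcal D$, this is the squared norm of a Gaussian vector, possibly with nonzero mean. By (4) and (7), the trace $T$ of its covariance is at least $c\mathcal E_\nu$ with probability tending to one.

Let $t_j$ be the covariance eigenvalues. Whatever the mean, for $s>0$,
$$\mathbb E(e^{-sn\hat v_m}\mid\mathcal D)\le\prod_j(1+2st_j)^{-1/2}\le(1+2sT)^{-1/2}.$$
Markov's inequality with $s=1/(2\delta\mathcal E_\nu)$ gives
$$\mathbb P(n\hat v_m\le\delta\mathcal E_\nu\mid\mathcal D)\le(e\,\delta\,\mathcal E_\nu/T)^{1/2}.$$
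This proves Theorem 1. ∎

## S3. Proof for Theorem 2

Assumptions 1–2 now hold, and the rule is AMW or its average. Write $\operatorname{avg}_k$ for evaluation at $k=K$ in the first case and for the average over $K/2<k\le K$ in the second. Put $W_i^*=A_i/e(X_i)+(1-A_i)/\{1-e(X_i)\}$ and $p=(d+1)/2>1$.

### S3.1 Geometry of the matches

Let $f_a(v;u)$ be the index density in arm $a$, and let $F(v;u)$ be the distribution function of $f_1$. Integrating the Lipschitz covariate densities over sections of the ball gives
$$f_a(v;u)\asymp(1-|v|)^{p-1},\qquad |\partial_v\log f_a|\le\frac C{1-|v|},\qquad \|\partial_u\log f_a\|\le C.\tag{8}$$
The derivative bounds are understood as local Lipschitz bounds.

Let $V_1\le\dots\le V_{n_1}$ be the treated indices, and put $U_r=F(V_r;u)$. Let $\operatorname{mid}(v,v')$ be the index whose score is the average of the scores at $v$ and $v'$. This function is smooth. Its derivatives in $v$ and $v'$ are $1/2+O(|v-v'|)$, and its derivative in $\alpha$ is $O(|v-v'|)$.

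With $k$ matches, the treated unit of rank $r$ is used by exactly the controls with index in
$$\big(\operatorname{mid}(V_r,V_{r-k}),\ \operatorname{mid}(V_r,V_{r+k})\big].\tag{9}$$
If a rank does not exist, the interval extends to that end of the support. This is the catchment area of Abadie and Imbens (2006).

Put $\bar r=\min(r,n_1+1-r)$, and call the unit *interior* if $\bar r\ge\lambda^2K$. There are $\tilde O(K)$ other units. For an interior unit, set $f_{(r)}=(\bar r/n)^{1-1/p}$. By (F2) and (8), on the window $[V_{r-3K},V_{r+3K}]$,
$$f_a\asymp f_{(r)},\qquad \text{the length is }\tilde O\!\left(\frac K{nf_{(r)}}\right),\qquad \log f_a\text{ varies by }\tilde O(K/\bar r).\tag{10}$$

**Lemma 3.** *W.o.p., for all $\alpha\in\mathcal A$,*
$$\max_iW_i(\alpha)\lesssim1,\qquad \|W(\alpha)-W^*\|^2\lesssim n/K+K.$$
*The same bounds hold in the sample retained after deleting a fixed $S$.*

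*Proof.* By convexity it suffices to take equal weights and $K/2<k\le K$. The interval (9) contains $\tilde O(K)$ treated units. By (F2) and overlap, it has $P_0$-probability $\tilde O(K/n)$ and contains $\tilde O(K)$ controls. This proves the first bound.

For an interior unit, (F2) gives $n_1(U_{r+k}-U_{r-k})=2k+\tilde O(\sqrt K)$. Using (9), (10) and (F2) for the controls, we find
$$\frac{M_i}k=\frac{n_0f_0(V_r;u)}{n_1f_1(V_r;u)}+\tilde O(K^{-1/2}+K/\bar r).$$
The true score varies by $\tilde O(n^{-1/2})$ over a level set of the index. Hence the ratio on the right is $W_i^*-1+\tilde O(n^{-1/2})$. Sum the squared errors over interior units, and use the first bound for the others. ∎

### S3.2 Changing the score

Suppose $\|\alpha-\alpha'\|\le t/n$. Every index then moves by at most $C_3t/n$, for a constant $C_3$. Let $\chi(\alpha)$ be the indicator that one of the gaps $V_{K+1}-V_K$ and $V_{n_1-K+1}-V_{n_1-K}$ is at most $2C_3t/n$.

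**Lemma 4.** *Let $\lambda\le t\le K/\lambda$. W.o.p., for all $\alpha,\alpha'\in\mathcal A$ with $\|\alpha-\alpha'\|\le t/n$,*
$$\sum_{A_i=1}\{W_i(\alpha')-W_i(\alpha)\}^2\lesssim n\rho(t)+t^2K^{-1/p}+t\chi(\alpha).$$

*Proof.* By (F2), the rank of a treated unit changes by at most $Ct$. So does its position in the distance ordering from any point $x$.

Put $\xi(x)=\omega(x;\alpha')-\omega(x;\alpha)$. For AMW, this vector has at most $Ct$ nonzero entries, each of size $1/K$. For the averaged rule, it has at most $2K$ nonzero entries, each of size at most $Ct/K^2$. In both cases $\|\xi(x)\|^2\le C\rho(t)$.

**Step 1: fluctuation of the controls.** Let $\bar\xi_i=n_0\int\xi_i\,dP_0$. Condition on the treatments and treated covariates. For a pair of points of $\mathcal N$ at distance at most $2t/n$, Bernstein's inequality gives, w.o.p.,
$$\{W_i(\alpha')-W_i(\alpha)-\bar\xi_i\}^2\lesssim n\int\xi_i^2\,dP_0+\rho(t).$$
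The sum over $i$ is $\tilde O\{n\rho(t)\}$. Lemma 1 extends this to all pairs at an extra cost $\tilde O(1/K)$, since $\|\omega(x;\alpha)\|^2\le2/K$. It remains to bound $\sum_i\bar\xi_i^2$.

**Step 2: linearization for interior units.** Let an interior unit $i$ have rank $r$ at $\alpha$ and rank $r'$ at $\alpha'$. Primes denote quantities at $\alpha'$. Fix the bounded number
$$a_i=\frac{n_0f_0(V_r;u)}{2n_1f_1(V_r;u)},$$
and consider, as a function of $(\alpha,v,v_-,v_+)$,
$$n_0\int_{\operatorname{mid}(v,v_-)}^{\operatorname{mid}(v,v_+)}f_0-a_in_1\int_{v_-}^{v_+}f_1.$$
Move its arguments along the segment from $(\alpha,V_r,V_{r-k},V_{r+k})$ to $(\alpha',V'_{r'},V'_{r'-k},V'_{r'+k})$. The last three arguments move by $O\{t/(nf_{(r)})\}$.

In the derivatives with respect to $v_\pm$, the leading terms cancel by the choice of $a_i$. In the derivative with respect to $v$, the leading terms from the two endpoints cancel. By (8) and (10), all three derivatives are $\tilde O(nf_{(r)}K/\bar r)$. The derivative in $\alpha$ is $\tilde O(K)$. The function therefore changes by $\tilde O(Kt/\bar r)$, and
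$$\bar\xi_i=a_i\operatorname{avg}_k\frac{\eta_k-\eta_{-k}}k+\tilde O(t/\bar r),\qquad \eta_k=n_1(U'_{r'+k}-U_{r+k})-(r'-r).\tag{11}$$

**Step 3: cancellation.** We show that, for $|k|\le K$ and every integer interval $I\subset[-K,K]$,
$$|\eta_k|\lesssim\sqrt t,\qquad \Big|\sum_{k\in I}\eta_k\Big|\lesssim t\sqrt K.\tag{12}$$

The half-spaces $\{u'^\top x\le V'_{r'+k}\}$ and $\{u^\top x\le V_{r+k}\}$ contain $r'+k$ and $r+k$ treated units, up to $O(\lambda)$ ties. Their symmetric difference has probability $O(t/n)$. Applying (F2) to its two parts proves the first bound.

For the second bound, write
$$\eta_k=n_1(U'_{r'+k}-U_{r'+k})+\{n_1(U_{r'+k}-U_{r+k})-(r'-r)\}.$$
Sum over $I=(k_1,k_2]$. Up to sign, the terms in braces telescope into $|r'-r|\le Ct$ terms of the form
$$n_1(U_{j+k_2}-U_{j+k_1})-(k_2-k_1).$$
Each is $\tilde O(\sqrt K)$ by (F2).

For the remaining terms, define
$$\Phi(z)=\sum_{j:A_j=1}\left[\{z-F(u^\top X_j;u)\}_+-\{z-F(u'^\top X_j;u')\}_+\right].$$
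The identity $\sum_{j\le R}U_j=\max_z\{Rz-\sum_j(z-U_j)_+\}$, whose maximum is attained at $z=U_R$, implies
$$\Phi(U_R)\le\sum_{j\le R}(U'_j-U_j)\le\Phi(U'_R).$$
It is thus enough to bound $\Phi(z)-\Phi(z')$ when $|z-z'|\lesssim K/n$.

For fixed $(\alpha,\alpha',z,z')$ and given the treatments, this increment is a sum of independent variables. They have mean zero, because both probability transforms are uniform. They are bounded by $Ct/n$ and are nonzero with probability $\tilde O(K/n)$. Bernstein's inequality bounds their sum by $\tilde O(t\sqrt K/n)$ w.o.p. The summands are Lipschitz in all four arguments, so an $n^{-3}$-net makes the bound uniform. This proves (12).

For AMW, the first bound in (12) makes the leading term of (11) $\tilde O(\sqrt t/K)$. For the averaged rule, the second bound and summation by parts make it $\tilde O(t/K^{3/2})$. Interior units therefore contribute $\tilde O\{n\rho(t)+t^2/K\}$ to $\sum_i\bar\xi_i^2$.

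**Step 4: the other units.** All points matched to these units, at either coefficient, lie in two tails of probability $\tilde O(K/n)$. For the averaged rule this gives $|\bar\xi_i|\lesssim t/K$, and a total contribution $\tilde O(t^2/K)$.

For AMW, it gives $|\bar\xi_i|\lesssim1$ and $\sum_i|\bar\xi_i|\lesssim t$ over these units. Their contribution is therefore always $\tilde O(t)$.

Suppose now that $\chi(\alpha)=0$. No unit crosses either of the two gaps that define $\chi$, so each endpoint in (9) involves a nonexistent rank at both coefficients or at neither. By (F2) and (8), every gap between consecutive treated indices is $\tilde O(n^{-1/p})$. The endpoints thus move by $\tilde O(tn^{-1/p})$. The index density in the two tails is $\tilde O\{(K/n)^{1-1/p}\}$, and the change of direction adds probability $O(t/n)$. Hence $|\bar\xi_i|\lesssim tK^{-1/p}$. Multiplying by $\sum_i|\bar\xi_i|\lesssim t$ gives the contribution $\tilde O(t^2K^{-1/p})$. ∎

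### S3.3 Deleting observations

Let
$$\Delta_S^2=\sum_{i\notin S}\{W_i^S(\hat\alpha^S)-W_i(\hat\alpha)\}^2,$$
with $\Delta_S$ set to zero for exceptional subsets.

**Lemma 5.** *With probability tending to one, $m^{-1}\operatorname{avg}_S\Delta_S^2\lesssim\mathcal E_\nu+n^{-c}$.*

*Proof.* Take $t=C\lambda\sqrt m\ge\lambda$, as in (3). Applying Lemma 3 to both samples gives $\Delta_S^2\lesssim n/K+K$. This settles two cases:

- If $K<\lambda t$, then $K\lesssim\sqrt m$, and the bound is $\tilde O(m\mathcal E_\nu)$.
- If $K\ge\lambda t$ and $m\ge n^{(1+\kappa)/2}$, then $(n/K+K)/m\le nm^{-3/2}+n^{(\kappa-1)/2}=O(n^{-c})$.

Assume from now on that $K\ge\lambda t$ and $m<n^{(1+\kappa)/2}$. It suffices to treat one arm. We first delete $S$ at the coefficient $\hat\alpha^S$, and then change the coefficient in the full sample.

**Deletion at a given coefficient.** By convexity, consider equal weights with $K/2<k\le K$. A retained control keeps its retained matches and replaces the deleted ones. Each deleted unit causes $\tilde O(K)$ changes in match counts, so the weights change by $\tilde O(m)$ in $\ell_1$ norm.

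By (F2), the window in (10) contains $O(Km/n+\lambda)=o(K)$ deleted units. For an interior unit, the $k$th retained neighbor on each side is at most that many ranks farther away. By (9), (10) and (F2), its weight changes by $\tilde O(m/n+1/K)$. The squared changes over interior units therefore sum to $\tilde O(m^2/n+m/K)$.

Every other weight changes by $\tilde O(1)$. Such changes are caused only by deleted units in two tails of probability $\tilde O(K/n)$, so their squares sum to at most a power of $\log n$ times the number of those units. Since $t\le K$, these tails lie within tails of probability $\tilde O(K/n)$ defined by $\hat\alpha$, which do not depend on $S$. The average number of deleted units there is $\tilde O(mK/n)$.

**Change of coefficient.** Lemma 4 bounds the squared distance between $W(\hat\alpha^S)$ and $W(\hat\alpha)$. Combining the two parts, the contribution of this arm to $m^{-1}\operatorname{avg}_S\Delta_S^2$ is
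$$\tilde O\left\{\mathcal E_\nu+K^{-1/p}+\frac{m+K}n+\frac{\chi(\hat\alpha)}{\sqrt m}\right\}.$$
Here $\mathcal E_\nu\ge n/K^3$, so $K^{-1/p}\le\mathcal E_\nu+n^{-1/(3p)}$. Only the last term remains.

Suppose that $V_{K+1}-V_K\le2C_3t/n$ at $\hat\alpha$, and let $j$ be the unit of rank $K+1$. Compute all indices at $\hat\alpha^{\{j\}}$. By (3), the index of $j$ is within $Ct/n$ of the $K$th smallest index of the other treated units. W.o.p., that order statistic is within $\tilde O\{(K/n)^{1/p}\}$ of $-1$.

For each fixed $j$, this order statistic and $\hat\alpha^{\{j\}}$ are independent of $X_j$. By (8), the probability that both proximity statements hold is $\tilde O\{(t/n)(K/n)^{1-1/p}\}$. Summing over $j$, and treating the upper tail in the same way, gives
$$\mathbb P\{\chi(\hat\alpha)=1\}\le\tilde O\{\sqrt m\,(K/n)^{1-1/p}\}+o(1).$$
This tends to zero if $m\le n^{c'}$, for a small constant $c'>0$. If $m>n^{c'}$, then $\chi(\hat\alpha)/\sqrt m\le n^{-c'/2}$. ∎

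### S3.4 The linear form and its jackknife

Let
$$\varphi_i=\mu_1(X_i)-\mu_0(X_i)+(2A_i-1)W_i^*\varepsilon_i.$$
These variables are i.i.d. with mean $\tau$ and variance $\Sigma$. Since the outcome models are linear, (4) gives
$$n\hat\tau=\sum_i\varphi_i+\sum_i(2A_i-1)(\gamma_i-W_i^*)\varepsilon_i.\tag{13}$$

Put $\delta_n^2=1/K+K/n$. The vectors $Z_i(1-1_{\{A_i=a\}}W_i^*)$ are bounded and centered. Hoeffding's inequality and Lemma 3 therefore give, w.o.p.,
$$\|b_a\|\lesssim\delta_n,\qquad \|\gamma-W^*\|^2\lesssim n\delta_n^2.$$
If $K$ exceeds a sufficiently large power of $\log n$, the last sum in (13) has conditional mean zero and conditional variance $o(n)$. This proves the normal limit.

For a nonexceptional $S$, subtract the subsample version of (13):
$$n\hat\tau-(n-m)\hat\tau^S=\sum_{i\in S}\varphi_i+R_S.\tag{14}$$
The remainder is linear in the errors. Up to sign, its coefficients are $\gamma_i-W_i^*$ on $S$ and $\gamma_i-\gamma_i^S$ outside $S$.

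Write $\|\cdot\|_S$ for the Euclidean norm restricted to $S$. We have
$$b_a-b_a^S=(G_a^S)^{-1}\{B_a-B_a^S-(G_a-G_a^S)b_a\}.$$
Also $\|G_a-G_a^S\|\le Cm$, and the Hoeffding and Cauchy–Schwarz inequalities give, w.o.p.,
$$\|B_a-B_a^S\|\lesssim\sqrt m+\sqrt n\,\|W-W^*\|_S+\sqrt n\,\Delta_S.$$
It follows that
$$\mathbb E(R_S^2\mid\mathcal D)\lesssim\Delta_S^2+\|W-W^*\|_S^2+m\delta_n^2.$$
The middle term has subset average $(m/n)\|W-W^*\|^2\lesssim m\delta_n^2$.

For exceptional subsets, define $R_S$ by (14). Its conditional second moment is at most $n^C$, so these subsets contribute negligibly to the average. Moreover, $1/K\le\mathcal E_\nu+n^{-1/3}$: we have $\mathcal E_\nu\ge1/K$ when $K\le\sqrt m$, and $\mathcal E_\nu\ge n/K^3$ otherwise. Lemma 5 and the conditional Markov inequality now yield
$$m^{-1}\operatorname{avg}_SR_S^2=O_{\mathbb P}\{(\log n)^C\mathcal E_\nu\}+o_{\mathbb P}(1).\tag{15}$$

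Finally, let $s_\varphi^2$ be the sample variance of the $\varphi_i$, which converges in probability to $\Sigma$. Sampling without replacement gives
$$\operatorname{Var}_S\Big(\sum_{i\in S}\varphi_i\Big)=\frac{m(n-m)}n\,s_\varphi^2.$$
By (14), the triangle inequality for standard deviations, and $m\le n/2$,
$$\left|(n\hat v_m)^{1/2}-s_\varphi\right|\le\left(\frac2m\operatorname{avg}_SR_S^2\right)^{1/2}.$$
Together with (15), this proves the expansion in Theorem 2. The last assertion of the theorem follows because $\mathcal E_\nu\le K_\nu/K$ whenever $K\ge K_\nu$. ∎
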